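# Inference on Distance Decay in Gravity Models with Spatially Dependent Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distance elasticity $\beta$ in a gravity model with bounded node fixed effects on an expanding $\nu$-dimensional region. Given the nodes, flows are independent, satisfy moment bounds of all orders, and have variance of the order of the $p$th power of the mean, $1\le p\le2$. Under a rank condition, a weighted tetrad estimator gives asymptotically exact Gaussian intervals for every $\beta>0$. When $p<2$, a suitable distance cutoff keeps these intervals valid under an unknown bounded interaction between latent node variables with mixing exponent $\mathfrak d>2\nu$. For counts on a lattice, such dependence leaves the minimax rate unchanged when $\beta<\nu$, but slows it from $n^{-1/2}$ to $n^{-\mathfrak d/(2\mathfrak d+\beta-\nu)}$ when $\nu<\beta\le2\nu$. The estimator attains these rates. Poisson pseudo-maximum likelihood can fail even without the interaction. In the plane, its usual interval is valid for $\beta<3/2$ with multiplicative errors and for $\beta<8/5$ with Poisson counts. Between these thresholds and $2$, coverage tends to zero. Above $2$, it is inconsistent in Poisson and lognormal lattice models with small dispersion, except possibly at isolated values of $\beta$.

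## 1 Introduction

Trade, migration and commuting flows fall with distance, and the elasticity of that decline is a basic input to spatial economic models. Estimates are near one for international trade (Head and Mayer, 2014) and above four for commuting between U.S. counties (Monte, Redding and Rossi-Hansberg, 2018). Because many flows are zero, the standard estimator is Poisson pseudo-maximum likelihood (PPML) with node fixed effects (Santos Silva and Tenreyro, 2006).

Hounyo, Lin and Song (2026) give dyadic inference an explicit geography. Their nodes fill an expanding lattice, and nearby nodes have dependent characteristics. Their theory covers linear regressions with regressors generated by node variables and dyad shocks. Their application, however, concerns the effect of distance on commuting counts, and they note that their assumptions do not cover it.

Placing a gravity equation in that geography raises two difficulties. First, expected flows differ by unbounded factors, so each node effect may be estimated mainly from a few neighbors. Second, if similar nodes interact more and nearby nodes are similar, then spatial dependence itself looks like distance decay. Both problems shift the center of a confidence interval, so a correct variance estimate does not solve them.

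This paper gives valid inference on the distance elasticity in that setting and determines how precisely the elasticity can be estimated.

The first contribution is an estimator that works across the range of elasticities. It is a weighted logit that compares two pairings of four nodes. It keeps only groups whose six distances are comparable, and weights each group by the inverse of its volume. Without a latent interaction, Theorem 1 gives Gaussian inference for every positive elasticity, with no tuning. With an interaction, it suffices to discard groups below a suitable size, provided the variance power is less than two. The standard error needs no spatial kernel.

The second contribution is the minimax rate, in Theorem 2. For counts in the plane, spatial dependence does not affect the rate when the elasticity is below two. Above two, it rules out $\sqrt n$ estimation for every estimator. The proposed estimator attains the resulting slower rate for elasticities up to four.

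The third contribution locates the failure of PPML. With two sets of fixed effects and expected flows of comparable size, PPML has no asymptotic incidental parameter bias (Fernández-Val and Weidner, 2016; Weidner and Zylkin, 2021). Theorem 3 shows that, under distance decay, this property has a sharp threshold, between $3/2$ and $8/5$ in the plane. Beyond it, PPML understates decay under multiplicative errors and overstates it for Poisson counts. Theorem 4 proves inconsistency in lattice examples with elasticity above two.

The closest estimators eliminate node effects with groups of four nodes, or tetrads. The product moment used here is due to Charbonneau (2013) and Jochmans (2017). Its logistic weighting follows Mantel and Haenszel (1959) and Liang (1987). Graham (2017) introduces a tetrad logit for binary links. Resende, Lecué, Wilner and Choné (2025) prove a central limit theorem for a related estimator in sparse networks of independent Poisson counts. The new elements here are the selection and weighting of tetrads by geographic scale, validity under latent spatial interactions, and the matching lower bounds. The lower bound under dependence resembles that of Hall and Welsh (1984) for a tail index.

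Other failures of PPML are known. Weidner and Zylkin (2021) give an inconsistent example in which both sets of effects grow in proportion to the sample, a problem familiar from sparse tables (Breslow, 1981). Egger, Ji and Wang (2026) study heavy-tailed errors. In the present paper all dyads are observed and all moments exist, and the failure comes from geography. The matrix expansion behind Theorem 3 is related to the linear analysis of Jochmans and Weidner (2019).

Section 2 states the model and Section 3 defines the estimators. Section 4 establishes validity and optimality, Section 5 analyzes PPML, and Section 6 concludes. Proofs and technical lemmas are in the appendices.

## 2 Gravity Model with Spatially Dependent Nodes

### 2.1 Dyadic model and geography

One flow $y_{ij}=y_{ji}\ge0$ is observed for each pair of $n$ nodes. Node $i$ has a latent variable $Z_i$, and $\mathcal Z$ collects these variables. The model is

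$$
\mu_{ij}:=E[y_{ij}\mid\mathcal Z]=\exp(\alpha_i+\alpha_j+x_{ij}^\top\theta)\,h(Z_i,Z_j), \tag{1}
$$

where $x_{ij}=(-\log d_{ij},w_{ij}^\top)^\top$ and $\theta=(\beta,\gamma^\top)^\top$ is fixed, with $\beta>0$. The effects $\alpha_i$ and the symmetric function $h$ are unknown.

Throughout, $c,C,C_k$ are positive constants that do not depend on $n$. The relation $a\asymp b$ means $c\le a/b\le C$.

**Assumption 1 (Geography).** The distances form a metric with $d_{ij}\ge1$ for $i\ne j$ and diameter $N$. For some $\nu>0$,

$$
cr^\nu\le\#\{j:d_{ij}\le r\}\le Cr^\nu\qquad\text{for all } i \text{ and } 1\le r\le N.
$$

The $\alpha_i$ and $w_{ij}$ are nonrandom and uniformly bounded.

Thus $n\asymp N^\nu$. The assumption covers the lattices of Hounyo, Lin and Song (2026), as well as irregular locations.

**Assumption 2 (Flows).** Given $\mathcal Z$, the flows are independent, satisfy (1), and have variances $v_{ij}$. Moreover, $c\le h\le C$, and for some $p\in[1,2]$ and every integer $k\ge2$,

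$$
v_{ij}\ge c\mu_{ij}^p,\qquad E[y_{ij}^k\mid\mathcal Z]\le C_k\,\mu_{ij}^{1+(p-1)(k-1)}.
$$

In particular, $v_{ij}\asymp\mu_{ij}^p$. Poisson and negative binomial counts have $p=1$. Flows $\mu_{ij}\epsilon_{ij}$ with i.i.d. lognormal or gamma errors have $p=2$.

### 2.2 Spatial node dependence

For disjoint node sets $A$ and $B$, let $\mathfrak b(A,B)$ be the total variation distance between the joint law of $(Z_A,Z_B)$ and the product of its marginals. This is the absolute-regularity coefficient.

**Assumption 3 (Node interaction).** Either

1. case (i): $h\equiv1$; or
2. case (ii): the $Z_i$ have a common marginal law and $\mathfrak b(A,B)\le C|A||B|\operatorname{dist}(A,B)^{-\mathfrak d}$ for some $\mathfrak d>2\nu$.

Case (i) is the usual gravity model. The analysis conditions on $\alpha_i$ and $w_{ij}$, so it allows any spatial pattern in them. Case (ii) uses the mixing bound of Hounyo, Lin and Song (2026), whose exponent exceeds $8\nu$. It imposes no orthogonality between the interaction and distance: $E\,h(Z_i,Z_j)$ may vary with $d_{ij}$.

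### 2.3 Why distance decay matters

A dyad of length $D$ has squared signal-to-noise ratio $\mu_{ij}^2/v_{ij}\asymp D^{-\tau}$, where

$$
\tau=(2-p)\beta .
$$

For counts, $\tau=\beta$. There are about $nD^\nu$ dyads of length comparable to $D$, so together they carry information of order $nD^{\nu-\tau}$. When $\tau<\nu$, most information lies in long dyads, whose endpoints are nearly independent. When $\tau>\nu$, it lies in short dyads, where the latent interaction is confounded with distance. This distinction determines the rates in Section 4.

## 3 Estimation and Standard Errors

### 3.1 Scale-weighted tetrad estimator

A *tetrad* is an ordered list $q=(i,j,k,l)$ of distinct nodes whose six distances lie in $[D_q,4D_q]$, where $D_q$ is the smallest of them. Its dyads are $ij$, $kl$, $il$ and $kj$. Put

$$
A_q=y_{ij}y_{kl},\qquad B_q=y_{il}y_{kj},\qquad \Delta_q=x_{ij}+x_{kl}-x_{il}-x_{kj}.
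$$

The vectors $\Delta_q$ are uniformly bounded. Let $G(u)=1/(1+e^{-u})$, and choose a cutoff $L\ge1$. The estimator $\widehat\theta$ maximizes the concave function

$$
\sum_{q:\,D_q\ge L}D_q^{-\nu}\big\{A_q\log G(\Delta_q^\top\vartheta)+B_q\log G(-\Delta_q^\top\vartheta)\big\}. \tag{2}
$$

Only pairs of positive flows contribute, and no node effect is estimated. The score of tetrad $q$ is

$$
\psi_q(\vartheta)=D_q^{-\nu}\Delta_q\big\{A_qG(-\Delta_q^\top\vartheta)-B_qG(\Delta_q^\top\vartheta)\big\}.
$$

Write $h_{ij}=h(Z_i,Z_j)$ and $\mu^0_{ij}=\mu_{ij}/h_{ij}$. Both pairings contain the same four node effects, so $\mu^0_{ij}\mu^0_{kl}=e^{\Delta_q^\top\theta}\mu^0_{il}\mu^0_{kj}$. Hence

$$
E[\psi_q(\theta)\mid\mathcal Z]=D_q^{-\nu}m_q\Delta_q\,\chi_q,\qquad \chi_q=h_{ij}h_{kl}-h_{il}h_{kj}, \tag{3}
$$

where $m_q=\mu^0_{ij}\mu^0_{kl}G(-\Delta_q^\top\theta)\asymp D_q^{-2\beta}$. In case (i), $\chi_q=0$. In case (ii), the mean of $\chi_q$ is small when the four nodes are far apart.

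### 3.2 Variance estimator

Write $q\sim q'$ when two tetrads have a dyad in common, including when $q=q'$. Let $\widehat J(\vartheta)$ be minus the Hessian of (2). Summing over retained tetrads, define

$$
\widehat\Omega(\vartheta)=\sum_{q\sim q'}\psi_q(\vartheta)\psi_{q'}(\vartheta)^\top,\qquad
\widehat V=\widehat J(\widehat\theta)^{-1}\widehat\Omega(\widehat\theta)\widehat J(\widehat\theta)^{-1}.
$$

## 4 Asymptotic Validity

### 4.1 Gaussian inference

**Assumption 4 (Rank).** There is a constant $D_0\ge1$ such that, for $D_0\le D\le N/D_0$,

$$
\sum_{q:\,D\le D_q<2D}\Delta_q\Delta_q^\top\succeq c\,nD^{3\nu}I .
$$

The regressors must therefore vary at every scale after node effects are removed. The condition holds on a cubic lattice when distance is the only regressor. Indeed, four consecutive collinear points with spacing $3D/2$ give $\Delta_q=\log3$. Translating them, and moving each by a small multiple of $D$, gives $cnD^{3\nu}$ tetrads with $\Delta_q\ge\log 2$.

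Let $\sum_D$ run over the scales $D=L,2L,4L,\dots$ not exceeding $N$. Define

$$
\iota(D)=\min\{D^{\nu-\tau},D^{3\nu-2\tau}\},\quad
J_n=n\sum_DD^{2\nu-2\beta},\quad
\Omega_n=n\sum_D\frac{D^{4\nu-4\beta}}{\iota(D)},\quad
r_n=\frac{\sqrt{\Omega_n}}{J_n}.
$$

The quantity $n\,\iota(D)$ acts as the sample size at scale $D$.

**Assumption 5 (Cutoff).** The cutoff satisfies $1\le L\le N/D_0$ and, for some $\epsilon>0$:

- (a) $n\,\iota(L)\ge n^\epsilon$;
- (b) in case (ii), $p<2$ and $L^{-\mathfrak d}\le n^{-\epsilon}r_n$;
- (c) if $\tau<\nu$ and $(2+p)\beta>3\nu$, then $L=1$ or $L\asymp N$.

In case (i), $L=1$ satisfies the assumption for every $\beta$ and $p$. Condition (c) never binds for counts. In case (ii), consider counts in the plane with $\mathfrak d>16$, as in Hounyo, Lin and Song (2026). Cauchy–Schwarz gives $r_n\ge c/n$, so the single choice $L=n^{1/16}$ works for every $\beta<11$.

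**Theorem 1 (Gaussian inference).** *Under Assumptions 1–5, $\widehat\theta-\theta=O_p(r_n)$, and for every fixed $a\ne0$,*

$$
\frac{a^\top(\widehat\theta-\theta)}{\sqrt{a^\top\widehat Va}}\Rightarrow N(0,1).
$$

Node interactions can produce non-Gaussian limits in the linear theory of Hounyo, Lin and Song (2026). Here the tetrad comparison removes their first-order projection. When $p<2$, the rest of the interaction is dominated at long distances by the noise in the flows. For this reason $\widehat V$ needs no terms for distinct dyads with common or nearby nodes.

### 4.2 Optimal rates and the cost of spatial dependence

Take a cubic lattice in $\mathbb Z^\nu$ with distance as the only regressor, and fix $\beta>0$, $p$ and $\mathfrak d$. Let $\mathcal P_n$ contain all models that satisfy Assumptions 1–3 in a given case and have elasticity $\beta_P\in[\beta,\beta+1/\log n]$. The constants in those assumptions are fixed, with $c$ sufficiently small and $C,C_k$ sufficiently large. Define

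$$
r_n^*=\begin{cases}
n^{-1+\tau/(2\nu)}, & \tau<\nu,\ \text{either case},\\
n^{-1/2}, & \tau>\nu,\ \text{case (i)},\\
n^{-\mathfrak d/(2\mathfrak d+\tau-\nu)}, & \tau>\nu,\ \text{case (ii)}.
\end{cases}
$$

**Theorem 2 (Minimax rate).** *Suppose $\tau\neq\nu$.*

*(a) There is $c_0>0$ such that, for all large $n$, every estimator $\widetilde\beta$ satisfies*

$$
\sup_{P\in\mathcal P_n}P\{|\widetilde\beta-\beta_P|\ge c_0r_n^*\}\ge1/4 .
$$

*(b) In case (ii), suppose also that $\tau\le2\nu$. Use the cutoffs $L=N/D_0$, $L=1$ and $L=n^{1/(2\mathfrak d+\tau-\nu)}$ in the three rows, respectively. Then $\widehat\beta-\beta_P=O_p(r_n^*)$ uniformly over $\mathcal P_n$.*

*(c) If $p=1$, then in case (i) the same conclusion holds with $L=1$ for every $\beta\ne\nu$.*

Part (c) explains the weight $D_q^{-\nu}$. It lets long dyads dominate when they are the more informative and short dyads otherwise, without knowledge of $\beta$.

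In the third row, the optimal cutoff balances bias and noise. For $\tau\le2\nu$, multiplying it by an arbitrarily small power of $n$ satisfies Assumption 5.

## 5 Estimated Node Effects: The Limits of PPML

This section considers case (i), in which the PPML conditional mean is correct. The estimator $\widehat\beta_{\mathrm P}$ is obtained by maximizing $\sum_{i<j}(y_{ij}\log m_{ij}-m_{ij})$ over $m_{ij}=\exp(a_i+a_j+x_{ij}^\top\vartheta)$.

Let $\widetilde x_{ij}$ be the residual from the $\mu$-weighted regression of $x_{ij}$ on node indicators, and put $H=\sum_{i<j}\mu_{ij}\widetilde x_{ij}\widetilde x_{ij}^\top$. Let $f_{ij}$ be the first coordinate of $H^{-1}\widetilde x_{ij}$. The population sandwich variance is $s_n^2=\sum_{i<j}v_{ij}f_{ij}^2$. The usual robust estimator $\widehat s_n^2$ replaces $\mu_{ij}$ by fitted values and $v_{ij}$ by squared residuals.

With $R_i=\sum_j\mu_{ij}$ and $V_i=\sum_jv_{ij}$, define

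$$
\mathcal B_n=-\sum_{i<j}\mu_{ij}f_{ij}\,\frac{v_{ij}-\mu_{ij}(V_i/R_i+V_j/R_j)}{R_iR_j},
\qquad
\beta^*=\nu\max\Big\{\frac34,\frac4{4+p}\Big\}.
$$

**Theorem 3 (Threshold for PPML).** *Suppose Assumptions 1, 2 and 4 hold, $h\equiv1$, and $\beta<\nu$. Then PPML is consistent, $\widehat s_n/s_n\to^P1$, and*

$$
\widehat\beta_{\mathrm P}-\beta=s_n\zeta_n+\mathcal B_n+o_p\big(s_n+N^{-3(\nu-\beta)}\big),\qquad\zeta_n\Rightarrow N(0,1).
$$

*(a) If $\beta<\beta^*$, then $(\widehat\beta_{\mathrm P}-\beta)/\widehat s_n\Rightarrow N(0,1)$.*

*(b) If $\beta^*<\beta<\nu$, then*

$$
\mathcal B_n\asymp\begin{cases}-N^{-3(\nu-\beta)}\log N,& p>1,\\ \phantom{-}N^{-3(\nu-\beta)}\log N,& v_{ij}=\varphi\mu_{ij}\text{ for a constant }\varphi>0.\end{cases}
$$

*In both situations $|\mathcal B_n|/s_n\ge n^c$ for some $c>0$ and all large $n$, so the coverage of the usual interval tends to zero.*

The bias arises because one short flow enters the estimates of both of its node effects. The resulting covariance is largest at the dyads where log distance is most extreme.

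When $\beta>\nu$, the expected total flow of each node stays bounded, and the bias need not vanish.

**Theorem 4 (Inconsistency).** *Take a cubic lattice in $\mathbb Z^\nu$, with distance as the only regressor and independent flows. Consider either of two models:*

- *$y_{ij}$ is Poisson with mean $d_{ij}^{-\beta}/\varphi$;*
- *$y_{ij}=d_{ij}^{-\beta}\epsilon_{ij}$, where $\epsilon_{ij}$ is lognormal with mean one and variance $\varphi$.*

*For each model there is a set $\mathcal E\subset(\nu,\infty)$, finite on bounded intervals, with the following property. If $\beta\in(\nu,\infty)\setminus\mathcal E$ and $\varphi>0$ is fixed and sufficiently small, then there is $\delta>0$ such that, with probability tending to one, no PPML solution lies within $\delta$ of $\beta$.*

For Poisson and lognormal flows in the plane, the results are as follows.

| Poisson counts | Lognormal errors | PPML | Tetrad interval, $L=1$ |
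|---|---|---|---|
| $\beta<8/5$ | $\beta<3/2$ | valid interval | valid |
| $8/5<\beta<2$ | $3/2<\beta<2$ | consistent, coverage tends to zero | valid |
| $\beta>2$ | $\beta>2$ | inconsistent under the conditions of Theorem 4 | valid |

Trade applications usually have separate origin and destination effects. The next result covers that specification.

**Proposition 1 (Directed flows).** *Suppose the $n(n-1)$ directed flows are conditionally independent, with separate bounded origin and destination effects and with $h$ and $w$ possibly asymmetric. Then Theorems 1 and 3 hold under the corresponding assumptions. Sums run over ordered pairs, and in $\mathcal B_n$ the totals are origin totals at $i$ and destination totals at $j$.*

## 6 Conclusion

Geography affects the centering of gravity estimates as well as their variance. PPML has a threshold in the distance elasticity beyond which its usual interval fails. A tetrad logit weighted by scale has no such threshold, and a distance cutoff protects it against latent spatial interactions. Those interactions slow the best possible rate when information is concentrated in short flows.

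Several cases remain open. They include inference with a latent interaction at $p=2$, the exact minimax rate under dependence when $\tau>2\nu$, and the boundary values excluded from Theorems 2–4. The results are asymptotic and assume bounded node effects. Finite-sample performance and a data-driven cutoff are not studied here.

## Appendix A. Proofs of Main Theorems

The letters $e,f$ denote dyads, and $\widetilde y_e=y_e-\mu_e$. A subscript $*$ indicates conditioning on $\mathcal Z$. A bound $O_p(n^{-c})$ holds for some $c>0$, which may change between lines. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm.

Three standard results are used.

- **Efron–Stein inequality.** If $F$ is a function of independent variables and $F_e$ does not involve variable $e$, then $\operatorname{Var}F\le\sum_eE(F-F_e)^2$ (Efron and Stein, 1981).
- **Rosenthal's inequalities.** For independent nonnegative variables, $E(\sum X_e)^k\le C_k\{(\sum EX_e)^k+\sum EX_e^k\}$. For independent centered variables and $k\ge2$, $E|\sum X_e|^k\le C_k\{(\sum EX_e^2)^{k/2}+\sum E|X_e|^k\}$ (Rosenthal, 1970).
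- **Martingale limit theorem.** A martingale difference array with $E\max_eX_e^2\to0$ and $\sum X_e^2\to^P1$ satisfies $\sum X_e\Rightarrow N(0,1)$ (McLeish, 1974).

For retained tetrads, define the envelopes

$$
\bar y_e=y_e+\mu_e,\qquad\bar\psi_q=D_q^{-\nu}(\bar y_{ij}\bar y_{kl}+\bar y_{il}\bar y_{kj}),\qquad T_e=\sum_{q\ni e}\bar\psi_q .
$$

Lemmas 1–3 are stated and proved in Appendix B.

### A.1 Proof of Theorem 1

Put $U=\sum_q\psi_q(\theta)$, $\bar U=E_*U$, $\Omega_*=\operatorname{Var}_*U$ and $J_*=E_*\widehat J(\theta)$.

*Step 1: Obtain the rate.* This step uses only part (a) of Assumption 5. The Hessian is

$$
\widehat J(\vartheta)=\sum_qD_q^{-\nu}(A_q+B_q)G'(\Delta_q^\top\vartheta)\Delta_q\Delta_q^\top .
$$

There are at most $CnD^{3\nu}$ tetrads at scale $D$. Assumption 4 applies to at least one scale, and to all but boundedly many at each end of the range. Therefore $cJ_nI\preceq J_*\preceq CJ_nI$.

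Lemma 1 gives $r_n\le Cn^{-c}$ and

$$
\|\widehat J(\theta)-J_*\|+\|U-\bar U\|=O_p(J_nr_n).
$$

In case (i), $\bar U=0$. In case (ii), equation (3) and Lemma 2 give

$$
\|\bar U\|=O_p(J_n\bar r_n),\qquad \bar r_n=L^{-\mathfrak d}+r_n\Big(\sum_DD^{-\tau}\Big)^{1/2}.
$$

Set $\bar r_n=0$ in case (i).

Since $|(\log G')'|\le1$, the matrix $\widehat J(\vartheta)$ lies between $e^{-C\|\vartheta-\theta\|}\widehat J(\theta)$ and $e^{C\|\vartheta-\theta\|}\widehat J(\theta)$. If $\bar r_n\to0$, concavity therefore gives a unique maximizer with probability tending to one, and

$$
\widehat\theta-\theta=O_p(r_n+\bar r_n). \tag{4}
$$

*Step 2: Linearize.* In case (ii), Assumption 5(b) implies $\tau>0$ and $L\ge n^c$, so $\bar r_n\le Cn^{-c}r_n$. Expanding the first-order condition gives, in both cases,

$$
\widehat\theta-\theta=J_*^{-1}(U-\bar U)+O_p(n^{-c}r_n),\qquad
\widehat J(\widehat\theta)=J_*+O_p(n^{-c}J_n). \tag{5}
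$$

*Step 3: Bound the variance from below.* Order the dyads arbitrarily and write

$$
U-\bar U=\sum_eg_e\widetilde y_e+\sum_{e<f}g_{ef}\widetilde y_e\widetilde y_f,\qquad g_e=E_*[\partial U/\partial y_e].
$$

The terms are conditionally orthogonal. For a unit vector $a$,

$$
a^\top\Omega_*a=\sum_e(a^\top g_e)^2v_e+\sum_{e<f}(a^\top g_{ef})^2v_ev_f .
$$

For the first sum, direct differentiation gives

$$
\sum_eg_e\mu_ex_e^\top=\sum_qD_q^{-\nu}m_qh_{ij}h_{kl}\Delta_q\Delta_q^\top
+\sum_qD_q^{-\nu}m_q\chi_q\Delta_q(x_{il}+x_{kj})^\top .
$$

The first matrix on the right is at least $cJ_nI$. The second is zero in case (i), and is $O_p(J_n\bar r_n\log N)=o_p(J_n)$ in case (ii) by Lemma 2. Also $g_e=0$ when $d_e<L$, and $\mu_e^2/v_e\le Cd_e^{-\tau}$. Cauchy–Schwarz now gives, for all unit $a$ and with probability tending to one,

$$
a^\top\Omega_*a\ge\frac{cJ_n^2}{n(\log N)^2\sum_DD^{\nu-\tau}} . \tag{6}
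$$

For the second sum, fix the four nodes of a tetrad. Let $u_1,u_2,u_3$ be the sums of the regressors over their three pairings, labeled so that $a^\top u_1$ is largest. Each ordered pair of distinct pairings arises from four orderings of the nodes. The product of the two flows in pairing 1 therefore has coefficient

$$
g_{ef}=8D_q^{-\nu}\sum_{s=2,3}(u_1-u_s)\,G\{-(u_1-u_s)^\top\theta\}.
$$

Both terms of $a^\top g_{ef}$ are nonnegative. Hence $a^\top g_{ef}\ge cD_q^{-\nu}|a^\top\Delta_q|$ for every ordering $q$ of these nodes. Assumption 4 at scale $\max(L,D_0)$ yields

$$
a^\top\Omega_*a\ge c\,nL^{\nu-2p\beta}. \tag{7}
$$

The summand of $\Omega_n$ equals $D^{3\nu-(2+p)\beta}$ if $\tau\le2\nu$, and $D^{\nu-2p\beta}$ if $\tau\ge2\nu$. There are three possibilities.

- If $\tau\ge2\nu$, then $\Omega_n\asymp nL^{\nu-2p\beta}$, and (7) applies.
- If $\nu\le\tau<2\nu$, the summands of $J_n$, $\Omega_n$ and $\sum_DD^{\nu-\tau}$ are all nonincreasing. If $(2+p)\beta\le3\nu$, they are all nondecreasing. In either event the three sums are within a factor $C\log N$ of their terms at one common scale, and (6) applies.
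- Otherwise Assumption 5(c) binds. If $L\asymp N$, there are boundedly many scales and (6) applies. If $L=1$, then $\Omega_n\asymp n$ and (7) applies.

Consequently, with probability tending to one,

$$
\Omega_*\succeq c\,\Omega_n(\log N)^{-4}I. \tag{8}
$$

*Step 4: Prove conditional normality.* Let $a$ be any $\mathcal Z$-measurable unit vector. Reveal the flows in the chosen order, and let $X_e$ be the martingale increment of $a^\top U$ at $e$.

Then $X_e=\sum_{q\ni e}X_{e,q}$. Here $X_{e,q}$ is a bounded multiple of $D_q^{-\nu}\widetilde y_ey_f$ or of $D_q^{-\nu}\widetilde y_e\mu_f$, where $f$ is the dyad paired with $e$ in $q$. Thus $|X_{e,q}|\le C\bar\psi_q$ and $|X_e|\le CT_e$.

The sum $\sum_eX_e^2$ has the form in Lemma 1(c), and its conditional mean is $a^\top\Omega_*a$. Lemma 1 gives

$$
E_*\max_eX_e^2\le Cn^{-c}\Omega_n,\qquad
\operatorname{Var}_*\Big(\sum_eX_e^2\Big)\le Cn^{-c}\Omega_n^2 .
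$$

On the event (8), the martingale limit theorem applies conditionally. Hence $a^\top(U-\bar U)/\sqrt{a^\top\Omega_*a}\Rightarrow N(0,1)$.

*Step 5: Estimate the variance.* Tetrads with no common dyad are conditionally independent, so

$$
E_*\widehat\Omega(\theta)-\Omega_*=\sum_{q\sim q'}E_*\psi_q\,E_*\psi_{q'}^\top .
$$

This is zero in case (i). In case (ii), a dyad of length $d$ belongs to at most $Cd^{2\nu}$ tetrads. By (3), the norm is then at most $Cn\sum_DD^{3\nu-4\beta}\le CL^{-\tau}\Omega_n$.

Lemma 1(c) controls $\widehat\Omega(\theta)-E_*\widehat\Omega(\theta)$. Both $\psi_q(\vartheta)$ and its derivative are bounded by $C\bar\psi_q$, so

$$
\|\widehat\Omega(\widehat\theta)-\widehat\Omega(\theta)\|\le C\|\widehat\theta-\theta\|\sum_eT_e^2=O_p(n^{-c}\Omega_n).
$$

Together with (5), this gives $\widehat V=J_*^{-1}\Omega_*J_*^{-1}+O_p(n^{-c}r_n^2)$. By (8), the leading matrix is at least $cr_n^2(\log N)^{-4}I$, so the remainders here and in (5) are negligible. For the contrast $a$ in the theorem, apply Step 4 in the direction $J_*^{-1}a$. ∎

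### A.2 Proof of Theorem 2

*Step 1: Upper bounds.* Throughout $\mathcal P_n$ we have $\mu_e\asymp d_e^{-\beta}$ with fixed constants, so (4) holds uniformly. Each stated cutoff satisfies Assumption 5(a).

- If $\tau<\nu$ and $L=N/D_0$, then $r_n\asymp(nN^{\nu-\tau})^{-1/2}\asymp r_n^*$. There are boundedly many scales and $L^{-\mathfrak d}=o(1/n)$, so $\bar r_n\le Cr_n$.
- If $\tau>\nu$, then $r_n\asymp\{n\,\iota(L)\}^{-1/2}$. This is $n^{-1/2}$ at $L=1$. For $\tau\le2\nu$ and $L=n^{1/(2\mathfrak d+\tau-\nu)}$, both $r_n$ and $\bar r_n$ are of order $L^{-\mathfrak d}=r_n^*$.
- If $p=1$, $\beta<\nu$ and $L=1$, the largest scale dominates $J_n$ and $\Omega_n$. Again $r_n\asymp r_n^*$.

This proves (b) and (c).

*Step 2: Lower bounds without an interaction.* Let $y_e$ equal $d_e^{\tau-\beta}$ times a Bernoulli variable, independently across dyads. The success probability is $\pi_e=d_e^{-\tau}/8$ under $P_0$ and $\pi_e(\Lambda/d_e)^\delta$ under $P_1$. Here $1\le\Lambda\le N$ and $\delta=\epsilon r_n^*$, for a small constant $\epsilon$.

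These models have constant node effects, $h\equiv1$, and elasticities $\beta$ and $\beta+\delta$. Since $\delta\log N\to0$ and $d_e^{\tau-\beta}\asymp\mu_e^{p-1}$, both belong to $\mathcal P_n$. Their Kullback–Leibler divergence is at most

$$
C\delta^2\sum_ed_e^{-\tau}\log^2(\Lambda/d_e). \tag{9}
$$

Take $\Lambda=N$ if $\tau<\nu$, and $\Lambda=1$ if $\tau>\nu$. In the first two rows of $r_n^*$, (9) is then at most $C\delta^2n\Lambda^{\nu-\tau}\le C\epsilon^2$.

*Step 3: Hide the short dyads with an interaction.* For the third row, take $\Lambda=n^{1/(2\mathfrak d+\tau-\nu)}$, so that $\delta=\epsilon\Lambda^{-\mathfrak d}$. Keep $P_1$ and modify $P_0$ as follows.

Independently mark each pair of sites of $\mathbb Z^\nu$ at distance $d<\Lambda$ with probability

$$
\lambda(d)=(\Lambda/d)^\delta-1\le2\delta\log(\Lambda/d)\le d^{-\mathfrak d}.
$$

Give each such pair three independent uniform labels: one shared label and one private label for each endpoint. Both endpoints record the shared label if the pair is marked. Otherwise each records its private label. Let $Z_i$ be the vector of labels recorded by $i$. Set $h(z,z')=2$ if the two vectors have a common entry, and $h(z,z')=1$ otherwise.

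The field is stationary. For disjoint $A$ and $B$, replace the labels of all pairs joining $A$ to $B$ by the private labels. This preserves the marginal laws of $Z_A$ and $Z_B$ and makes them independent. It changes them only if one of those pairs is marked. Thus $\mathfrak b(A,B)\le|A||B|\operatorname{dist}(A,B)^{-\mathfrak d}$.

Given $\mathcal Z$, let the success probability be $\pi_eh_e$. This model belongs to $\mathcal P_n$. Almost surely, $h_e=2$ exactly when $e$ is marked, so the flows are also unconditionally independent. For $d_e<\Lambda$ their success probability is $\pi_e\{1+\lambda(d_e)\}$, exactly as under $P_1$. Only dyads with $d_e\ge\Lambda$ remain in (9), which is at most $C\delta^2n\Lambda^{\nu-\tau}=C\epsilon^2$.

*Step 4: Conclude.* For small $\epsilon$, Pinsker's inequality bounds the total variation distance between the two laws of the data by $1/2$. Any estimator therefore errs by at least $\delta/2$ with probability at least $1/4$ under one of them. ∎

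### A.3 Proof of Theorem 3

Put $R=N^{\nu-\beta}$ and $\sigma_n^2=nN^{(\nu-p\beta)_+}$. Assumptions 1 and 2 give

$$
R_i\asymp R,\qquad V_i\le CR,\qquad\sum_ev_e\le C\sigma_n^2\log N .
$$

Use the notation $P,K,\eta$ of Lemma 3 with $m=\mu$. Its condition (a) holds because $\mu_{ij}\ge cN^{-\beta}$.

*Step 1: Describe the residualized regressors.* Node effects absorb constants, so the first regressor may be taken to be $\log(N/d_{ij})$. Then $\widetilde x_{ij}=x_{ij}-\xi_i-\xi_j$, where $\xi=K\bar x$ and $\bar x_i=\sum_jP_{ij}x_{ij}$. Summing over distance bands gives $\sum_jP_{ij}\|x_{ij}\|^2\le C$. Hence $\xi$ is bounded and $H\preceq CnR\,I$.

The vector $\Delta_q$ is unchanged when $x$ is replaced by $\widetilde x$, and each dyad belongs to at most $Cn^2$ tetrads. Assumption 4 at $D=N/D_0$ therefore gives $\sum_e\widetilde x_e\widetilde x_e^\top\succeq cn^2I$. It follows that $H\succeq cnR\,I$.

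Put $z_e=nRf_e$. Then

$$
z_e=\kappa_n\log(N/d_e)+O(1),\qquad\kappa_n=nR\,(H^{-1})_{11}\asymp1. \tag{10}
$$

We have $\sum_ez_e^2\ge cn^2$ and $v_e\ge cN^{-p\beta}$. Each node also has a neighbor at bounded distance, where $v_ez_e^2\ge c$ by (10). Thus

$$
c\,\sigma_n^2\le\sum_ev_ez_e^2=(nRs_n)^2\le C\sigma_n^2(\log N)^3. \tag{11}
$$

Let $S=\sum_ez_e\widetilde y_e$. Since $E\widetilde y_e^4\le Cv_e$ and $|z_e|\le C\log N$, Lyapunov's theorem gives $\zeta_n=S/(nRs_n)\Rightarrow N(0,1)$.

*Step 2: Express the profile score.* Rosenthal's inequality gives $E|\eta_i|^k\le C_kR^{-k/2}$ for all $k\ge2$. Hence $\|\eta\|_\infty=O_p(n^{-c})$.

By Lemma 3, the fitted values at $\vartheta=\theta$ are $\mu_{ij}(1+t_i)(1+t_j)$. Let $M_{ij}=\mu_{ij}z_{ij}$, with $M_{ii}=0$. The rows of $M$ sum to zero, so the profile score in direction $z$ is exactly

$$
\sum_{i<j}z_{ij}\{y_{ij}-\mu_{ij}(1+t_i)(1+t_j)\}=S-\tfrac12t^\top Mt. \tag{12}
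$$

*Step 3: Approximate the quadratic term.* Put $t^0=K\eta$, $\Gamma=\operatorname{Var}\eta$ and $\Pi=\|P\|_F$. Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ has diagonal entries $V_i/R_i^2$ and $\Gamma_1$ has off-diagonal entries $v_{ij}/(R_iR_j)$. Then

$$
\|\Gamma\|\le C/R,\qquad\|\Gamma_1\|_F\le C\Pi/R,\qquad|M_{ij}|\le CR(\log N)P_{ij}.
$$

Consequently $E\|Pt^0\|^2\le C\Pi^2/R$ and $E\|Mt^0\|^2\le CR\,\Pi^2(\log N)^2$. Lemma 3 gives

$$
|t^\top Mt-t^{0\top}Mt^0|\le2\|Mt^0\|\|t-t^0\|+\|M\|\|t-t^0\|^2=O_p(n^{-c}\Pi^2). \tag{13}
$$

Next write $t^{0\top}Mt^0=u^\top Wu$, where $u_i=\sum_j\widetilde y_{ij}$ and $\|W\|_F\le C\Pi(\log N)/R$. The matrix $\Sigma=\operatorname{Var}u$ has norm at most $CR$. Expanding in the independent $\widetilde y_e$ gives

$$
\operatorname{Var}(u^\top Wu)\le2\operatorname{tr}(W\Sigma W\Sigma)+C\sum_{i<j}v_{ij}(W_{ii}^2+W_{ij}^2+W_{jj}^2)\le C\Pi^2(\log N)^2 .
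$$

Since $\Pi^2\le CR^{-2}\sum_ev_e$, this variance is $O(n^{-c}\sigma_n^2)$.

For the mean, the identity $K=I-PK$ gives

$$
\begin{aligned}
\operatorname{tr}(MK\Gamma K^\top)={}&\operatorname{tr}(M\Gamma_1)-2\operatorname{tr}(MP\Gamma_0)\\
&+\operatorname{tr}\{MP(-2\Gamma_1+2PK\Gamma+K\Gamma K^\top P^\top)\}.
\end{aligned}
$$

The first line equals $-2nR\,\mathcal B_n$. The second is bounded in absolute value by $C\|MP\|_F\Pi/R\le C(\log N)\|P^2\|_F\,\Pi$.

If $\beta\le\nu/2$, then $\Pi^2\le C\log N$. Both lines and (13) are then $O_p(n^{-c}\sigma_n)$.

If $\beta>\nu/2$, then $\Pi^2\asymp n/R^2$. Split $P=P_0+P_1$, with $P_0$ containing the dyads of length at most $\sqrt N$. Row and column sums give $\|P_0\|\le CR^{-1/2}$, and summing squares gives $\|P_1\|_F\le CN^{(\nu-2\beta)/4}\Pi$. Therefore

$$
\|P^2\|_F\le\|P_0\|\Pi+\|P_1\|_F\|P\|\le Cn^{-c}\Pi .
$$

In both cases the profile score (12) equals

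$$
S+nR\,\mathcal B_n+O_p\{n^{-c}(\sigma_n+n/R^2)\}. \tag{14}
$$

*Step 4: Pass to the estimator.* The upper bounds above apply with any coordinate of $\widetilde x$ in place of $z$. The full profile score is therefore $O_p\{(\sigma_n+n/R^2)(\log N)^2\}$, which is $O_p(n^{-c_1}nR)$ for some $c_1>0$.

On the ball $\|\vartheta-\theta\|\le n^{-c_1/2}$, apply Lemma 3 with $m_e=\mu_e\exp\{x_e^\top(\vartheta-\theta)\}$. Uniformly over dyads and the ball, the fitted values are $\widehat\mu_e=\mu_e\{1+O_p(n^{-c})\}$. Minus the profile Hessian has quadratic form

$$
a\mapsto\min_\xi\sum_{i<j}\widehat\mu_{ij}(a^\top x_{ij}-\xi_i-\xi_j)^2,
$$

so it equals $H+O_p(n^{-c}nR)$. The profile criterion is concave, so its maximizer lies in the ball with probability tending to one. Expanding the first-order condition and using (14) proves consistency and the stated expansion.

The fitted residualized regressors differ from $\widetilde x_e$ by $O_p(n^{-c})$ uniformly, because the matrix $K$ for the fitted weights is also bounded. Using $\mu_e^2\le Cv_e$,

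$$
(nR\widehat s_n)^2=\sum_ez_e^2\widetilde y_e^2+O_p(n^{-c}\sigma_n^2).
$$

The sum has mean $(nRs_n)^2$ and variance at most $C(\log N)^2(nRs_n)^2$. By (11), $\widehat s_n/s_n\to^P1$.

*Step 5: Compare bias and noise.* Step 3 gives $\mathcal B_n=o(s_n)$ when $\beta\le\nu/2$. In that range $R^{-3}=o(s_n)$ as well.

Suppose $\beta>\nu/2$. The sums $\sum_j\mu_{ij}v_{ij}$ and $\sum_j\mu_{ij}^2$ are of order one, and they remain bounded after inserting a factor $\log d_{ij}$. By (10), $|\mathcal B_n|\le CR^{-3}\log N$.

If $p>1$, then $\max_iV_i/R_i\to0$, and (10) gives $\mathcal B_n\asymp-R^{-3}\log N$. If $v_e=\varphi\mu_e$, then

$$
\mathcal B_n=\varphi\sum_{i<j}\frac{\mu_{ij}^2f_{ij}}{R_iR_j}\asymp R^{-3}\log N .
$$

Finally, (11) gives $R^{-3}/s_n=N^{\rho+o(1)}$, where

$$
\rho=\min\{2\beta-3\nu/2,\ (2+p/2)\beta-2\nu\}.
$$

This exponent is negative below $\beta^*$ and positive above it, which proves (a) and (b). ∎

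### A.4 Proof of Theorem 4

Multiplying all flows by a constant leaves $\widehat\beta_{\mathrm P}$ unchanged, so multiply the Poisson flows by $\varphi$. Both models then have $\mu_e=d_e^{-\beta}$ and $v_e=\varphi\mu_e^p$, with $p=1$ or $p=2$. For $\varphi\le1$ and $k\ge2$, they satisfy $E|\widetilde y_e|^k\le C_k\varphi^{k/2}\mu_e$. Constants below do not depend on $\varphi$.

Let $\mathsf k(y,m)=y\log(y/m)-y+m\ge0$. PPML minimizes the convex function

$$
\mathcal K_n(b)=\inf_a\sum_{i<j}\mathsf k\big(y_{ij},e^{a_i+a_j}d_{ij}^{-b}\big).
$$

*Step 1: Reduce to a fixed box.* Tile the lattice with boxes of side $\ell=\lceil\varphi^{-A}\rceil$, leaving $o(n)$ nodes over. The constant $A$ is chosen below. Put $n_0=\ell^\nu$.

For one box, define $\mathcal K_0$, $P$, $K$, $\eta$ and $\Gamma$ from its internal dyads. Row sums are bounded and each node lies in a triangle of bounded size, so condition (b) of Lemma 3 holds.

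Call the box *good* if $\|\eta\|_\infty\le\varphi^{1/4}$. Rosenthal's inequality and a union bound show that it is bad with probability $O(\varphi^k)$ for every $k$.

Fix a small $b_0<\beta-\nu$. For small $\varphi$, a good box and $|b-\beta|\le b_0$, Lemma 3 with $m_e=d_e^{-b}$ gives fitted node effects in $[-1,1]$. Hence $0\le\mathcal K_0''(b)\le Cn_0$. Define

$$
F(b)=n_0^{-1}E[\mathcal K_0(b)\mathbf 1\{\text{good}\}].
$$

Because $\mathsf k\ge0$, $\mathcal K_n(b)$ is at least the sum of $\mathcal K_0(b)$ over good boxes. For an upper bound, use the fitted effects in good boxes and zero elsewhere. Each remaining dyad costs at most

$$
\bar{\mathsf k}_e=C\{y_e^2+y_e(1+\log d_e)+d_e^{-\beta+b_0}\},
$$

whose first two moments are at most $Cd_e^{-\beta+b_0}$.

A dyad joining two boxes is either longer than $\sqrt\ell$ or has an endpoint within $\sqrt\ell$ of a box boundary. Dyads not inside a box therefore cost at most $Cn\ell^{-c}+o_p(n)$ in total. Choose $A$ so that $\ell^{-c}\le\varphi^3$. By Cauchy–Schwarz, the expected cost inside a box on the event that it is bad is $O(\varphi^3)$. The law of large numbers across boxes gives, for each fixed $b$ in the interval,

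$$
F(b)-o_p(1)\le\mathcal K_n(b)/n\le F(b)+C\varphi^3+o_p(1). \tag{15}
$$

*Step 2: Compute the slope.* Within the box, let $z_{ij}=-\log d_{ij}-\xi_i-\xi_j$ be the residualized regressor, and define $M$ and $S$ as in Section A.3. Then $\xi$ is bounded and $\|M\|\le C$.

On a good box, (12) gives $\mathcal K_0'(\beta)=-S+t^\top Mt/2$. By Lemma 3, replacing $t$ by $K\eta$ changes this by at most $C\varphi^{1/4}\|\eta\|^2$. We have $ES=0$ and $E\|\eta\|^2\le C\varphi n_0$, and the bad event is negligible by Cauchy–Schwarz. Thus

$$
F'(\beta)=\frac1{2n_0}\operatorname{tr}(MK\Gamma K^\top)+O(\varphi^{5/4}).
$$

For $u\in\mathbb Z^\nu\setminus\{0\}$, put $R=\sum_u|u|^{-\beta}$, $\pi(u)=|u|^{-\beta}/R$ and $v(u)=|u|^{-p\beta}$. Set $\pi(0)=v(0)=0$. A hat denotes a Fourier series, and a dot denotes differentiation in $\beta$. Consider the circulant matrices on the box with symbols

$$
\hat\pi,\qquad R\,\dot{\hat\pi},\qquad R^{-2}\{\hat v(0)+\hat v\}.
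$$

As $\ell\to\infty$, they differ from $P$, $M$ and $\Gamma/\varphi$ by $o(\sqrt{n_0})$ in Frobenius norm. This follows from summability of the kernels and the vanishing share of boundary nodes. For $M$, one also uses

$$
\xi-\tfrac12\bar x_\infty\mathbf 1=K(\bar x-\bar x_\infty\mathbf 1),\qquad\bar x_\infty=-\sum_u\pi(u)\log|u|,
$$

whose right side has norm $o(\sqrt{n_0})$.

Since $2+\cos x+\cos2x\ge7/8$ and $\pi(2u)=2^{-\beta}\pi(u)$,

$$
1+\hat\pi\ge\frac7{8(1+2^\beta)} . \tag{16}
$$

All these matrices, and both versions of $(I+P)^{-1}$, therefore have bounded operator norm. Replacing one factor at a time changes the normalized trace by $o(1)$, as in Gray (2006). The circulant trace is a Riemann sum. Hence, as $\varphi\to0$,

$$
F'(\beta)=\frac{\varphi\,\mathcal I(\beta)}{2R}+o(\varphi),\qquad
\mathcal I(\beta)=\int\dot{\hat\pi}\,\frac{\hat v(0)+\hat v}{(1+\hat\pi)^2},
$$

where the integral uses the uniform probability measure on the torus.

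*Step 3: Show that the slope is nonzero.* By (16), $\mathcal I$ is real analytic on $(\nu,\infty)$.

As $\beta\downarrow\nu$, integral comparison gives $R\sim c_\nu/(\beta-\nu)$ and $-\dot R\sim c_\nu/(\beta-\nu)^2$, with $c_\nu>0$. In $\ell^2(\mathbb Z^\nu\setminus\{0\})$ it follows that

$$
\pi\to0,\qquad R\pi\to|u|^{-\nu},\qquad\dot\pi\to|u|^{-\nu}/c_\nu .
$$

Also $\int\dot{\hat\pi}=\dot\pi(0)=0$. If $p=1$, then $\hat v=R\hat\pi$, and Parseval's identity with (16) gives

$$
\mathcal I(\beta)=-\int\frac{\dot{\hat\pi}\,R\hat\pi}{1+\hat\pi}\longrightarrow-c_\nu^{-1}\sum_u|u|^{-2\nu}<0 .
$$

If $p=2$, then $\hat v$ converges uniformly, and $\mathcal I(\beta)\to c_\nu^{-1}\sum_u|u|^{-3\nu}>0$. The zero set $\mathcal E$ of $\mathcal I$ is therefore finite on bounded intervals.

*Step 4: Conclude.* Suppose $\mathcal I(\beta)>0$; the other sign is symmetric. For small $\varphi$, we have $F'(\beta)\ge c\varphi$ and $F''\le C$. Taking $\delta$ to be a small multiple of $\varphi$ gives

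$$
F(\beta-\delta)-F(\beta-2\delta)\ge c\varphi^2 .
$$

For small fixed $\varphi$, this exceeds the error $C\varphi^3$ in (15). Thus $\mathcal K_n(\beta-2\delta)<\mathcal K_n(\beta-\delta)$ with probability tending to one. By convexity, every minimizer is then below $\beta-\delta$. ∎

### A.5 Proof of Proposition 1

In a directed tetrad, $i,k$ are origins and $j,l$ are destinations. Equation (3) and Lemmas 1 and 2 are unchanged. In the derivation of (7), the product $y_{ij}y_{kl}$ now has coefficient $4D_q^{-\nu}\Delta_qG(-\Delta_q^\top\theta)$, which gives the same bound. Theorem 1 follows.

For Theorem 3, regard origins and destinations as $2n$ vertices of a bipartite graph. Let $\mathcal H$ be the space of vectors with equal $R_i$-weighted means on the two sides. It is invariant under $P$. It contains $\eta$, $\bar x$ and $t\circ Pt$, because each is a vector of dyad sums divided by $R_i$.

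Suppose $(I+P)u=g$ with $u\in\mathcal H$. The oscillation of $u$ on either side is at most $2\|g\|_\infty$ plus $1-c$ times its oscillation on the other side. Its two weighted means both equal half the weighted mean of $g$. Hence $\|u\|_\infty\le C\|g\|_\infty$.

Define $K$ as the inverse of $I+P$ on $\mathcal H$, and as zero on the vector equal to $1$ at origins and $-1$ at destinations. The conclusions of Lemma 3 then hold, and $K\Gamma=(I-PK)\Gamma$. These are the only properties of $K$ used in Section A.3. ∎

## Appendix B. Technical Lemmas

**Lemma 1 (Tetrad moment bounds).** *Under Assumptions 1, 2 and 5(a), $r_n\le Cn^{-c}$, and the following hold uniformly in $\mathcal Z$.*

*(a) $E_*\sum_eT_e^2\le C\Omega_n$ and $E_*\max_eT_e^2\le Cn^{-c}\Omega_n$.*

*(b) If $F_q$ involves only the flows in $q$ and $|F_q|\le C\bar\psi_q$, then $\operatorname{Var}_*\sum_qF_q\le C\Omega_n$.*

*(c) If $F_{qq'}$ involves only the flows in $q$ and $q'$ and $|F_{qq'}|\le C\bar\psi_q\bar\psi_{q'}$, then $\operatorname{Var}_*\sum_{q\sim q'}F_{qq'}\le Cn^{-c}\Omega_n^2$.*

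*Proof.* Fix $e=ij$ with length $d\ge L$; otherwise $T_e=0$. Put $u=d^{\tau-\beta}$. For any dyad $f$ whose length is within a factor four of $d$, Assumption 2 gives $E_*(\bar y_f/u)^k\le C_kd^{-\tau}$ for all $k\ge1$. By Rosenthal's inequality, a sum $Y$ of at most $m$ distinct such variables satisfies

$$
E_*Y^k\le C_k\{md^{-\tau}+(md^{-\tau})^k\}.
$$

A tetrad containing $e$ pairs it with a nearby disjoint dyad. Its other pairing has one dyad at $i$ and one at $j$. Therefore

$$
T_e\le Cd^{-\nu}u^2(Y_0Y_1+Y_2Y_3),
$$

where the four sums have at most $1$, $Cd^{2\nu}$, $Cd^\nu$ and $Cd^\nu$ terms. The two factors in each product are conditionally independent. Substitution gives

$$
E_*T_e^2\le\frac{Cd^{3\nu-4\beta}}{\iota(d)},\qquad
(E_*T_e^k)^{1/k}\le\frac{C_kd^{2\nu-2\beta}}{\iota(d)} . \tag{17}
$$

Summing the first bound over at most $CnD^\nu$ dyads per scale proves the first part of (a).

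Let $\varrho=\max_DD^{2\nu-2\beta}/\iota(D)$, attained at $D_1$. Then $\varrho^2/\Omega_n\le1/\{n\,\iota(D_1)\}$. The function being maximized equals $\max\{D^{\nu-p\beta},D^{-\nu-2(p-1)\beta}\}$. If $p\beta\ge\nu$, we may take $D_1=L$. Otherwise $\tau<\nu$ and $\iota$ is increasing. In either event,

$$
\varrho^2\le\frac{\Omega_n}{n\,\iota(L)}\le n^{-\epsilon}\Omega_n. \tag{18}
$$

Similarly, $r_n^2\le C/\{n\,\iota(L)\}$. For $\tau\le\nu$ this follows because $\iota$ is nondecreasing. For $\tau>\nu$, the sums $J_n$ and $\Omega_n$ are dominated by their first terms.

Write $T=\max_eT_e$. By (17), $E_*T^k\le C_kn^2\varrho^k$. Taking $k$ large and using (18) completes (a).

For (b), apply the Efron–Stein inequality, removing for each $e$ the terms that involve $y_e$. Their sum is at most $CT_e$ in absolute value.

For (c), the terms that involve $y_e$ sum in absolute value to at most

$$
C\sum_{q\ni e}\bar\psi_q\sum_{f\in q}T_f\le CT_eT .
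$$

The variance is therefore at most $CE_*[T^2\sum_eT_e^2]$. Splitting according to whether $T\le n^{\epsilon/4}\varrho$ bounds this by

$$
Cn^{\epsilon/2}\varrho^2\Omega_n+C_kn^{4-\epsilon(k-4)/4}\varrho^4 .
$$

For large $k$, (18) proves (c). ∎

**Lemma 2 (Latent interactions).** *Suppose Assumptions 1 and 2 and case (ii) of Assumption 3 hold. For nonrandom weights $|k_q|\le D_q^{-\nu-2\beta}$ on the retained tetrads,*

$$
\Big|E\sum_qk_q\chi_q\Big|\le CJ_nL^{-\mathfrak d},\qquad
\operatorname{Var}\sum_qk_q\chi_q\le C\,\Omega_n\sum_DD^{-\tau}.
$$

*Proof.* Consider a bounded function of at most eight node variables. If one node is at distance at least $s$ from the others, replacing its variable by an independent copy changes the expectation by at most $Cs^{-\mathfrak d}$.

Replace any three nodes of $q$ by independent copies. Given the fourth, the two products in $\chi_q$ then have the same conditional mean, because the marginal laws agree. Hence $|E\chi_q|\le CD_q^{-\mathfrak d}$, which proves the first bound.

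Now fix a scale $D$, and consider tetrads with $D\le D_q,D_{q'}<2D$. Let $s$ be the second smallest of the four distances from a node of $q$ to the node set of $q'$. If $s>0$, three nodes of $q$ are each at distance at least $\min(s,D)$ from every other node involved. Replacing these three makes the mean of $\chi_q\chi_{q'}$ zero. Thus

$$
|\operatorname{Cov}(\chi_q,\chi_{q'})|\le C\{1+\min(s,D)\}^{-\mathfrak d},
$$

and the bound is trivial if $s=0$.

For fixed $q$, divide the tetrads $q'$ into three groups.

- If $s\le r<D/2$, two distinct nodes of $q'$ lie within $r$ of $q$. There are at most $C(1+r)^{2\nu}D^{2\nu}$ such $q'$. Since $\mathfrak d>2\nu$, summing over doubling values of $r$ gives a total of at most $CD^{2\nu}$.
- At most $CD^{4\nu}$ other tetrads lie within distance $D$ of $q$. They contribute at most $CD^{4\nu-\mathfrak d}$.
- For $r\ge D$, at most $Cr^\nu D^{3\nu}$ tetrads lie at distance between $r$ and $2r$. Each has covariance at most $Cr^{-\mathfrak d}$, by mixing between the two node sets. Their total is again at most $CD^{4\nu-\mathfrak d}$.

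The sum at scale $D$ therefore has variance at most

$$
C\,nD^{3\nu}\cdot D^{-2\nu-4\beta}\cdot D^{2\nu}\le C\,n\,\frac{D^{4\nu-4\beta}}{\iota(D)}\,D^{-\tau}.
$$

Minkowski's inequality and Cauchy–Schwarz across scales finish the proof. ∎

**Lemma 3 (Fitted node effects).** *Let $m_{ij}=m_{ji}>0$ for $i\ne j$ and $m_{ii}=0$, with $n\ge3$ and row sums $R_i$ within a constant factor of one another. Put*

$$
P_{ij}=m_{ij}/R_i,\qquad\eta_i=R_i^{-1}\sum_j(y_{ij}-m_{ij}).
$$

*Suppose that either (a) $P_{ij}\ge c/n$ for all $i\neq j$, or (b) $(P^3)_{ii}\ge c$ for all $i$. Then $P$ and $K=(I+P)^{-1}$ are bounded as operators on $\ell^\infty$ and on $\ell^2$.*

*If $\|\eta\|_\infty$ is below a sufficiently small constant, the Poisson fit of the node effects with offset $\log m_{ij}$ has fitted values $m_{ij}(1+t_i)(1+t_j)$, where*

$$
\|t\|_\infty\le C\|\eta\|_\infty,\qquad\|t-K\eta\|\le C\|\eta\|_\infty\|PK\eta\| .
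$$

*Proof.* Under (a), any two rows of $P$ overlap by a fixed amount. Thus $P$ contracts the oscillation $\max_iu_i-\min_iu_i$ by a fixed factor. If $(I+P)u=g$, the oscillation of $u$ is therefore at most $C\|g\|_\infty$. The identity $2u=g+(u-Pu)$ then bounds $\|u\|_\infty$.

Under (b), write $I+P^3=(1+c)I+(P^3-cI)$. The last matrix has $\ell^\infty$ norm $1-c$, so $I+P^3$ has a bounded inverse. Then $K=(I-P+P^2)(I+P^3)^{-1}$ is bounded on $\ell^\infty$.

Both $P$ and $K$ are self-adjoint for the inner product with weights $R_i$. Their norms in that inner product equal their spectral radii, which the $\ell^\infty$ norms bound. The weights are comparable, so the $\ell^2$ bounds follow.

The Poisson criterion is concave in the node effects, and its first-order conditions equate fitted and observed row sums. With $\circ$ denoting the entrywise product, these conditions are $(1+t)\circ(1+Pt)=1+\eta$, or

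$$
t=K(\eta-t\circ Pt).
$$

Let $\kappa=\max(1,\|K\|_\infty)$. If $\|\eta\|_\infty\le1/(8\kappa^2)$, the right side maps the $\ell^\infty$ ball of radius $2\kappa\|\eta\|_\infty$ into itself, with Lipschitz constant at most $1/2$. Its fixed point gives the fit and the first bound. Finally,

$$
\|t-K\eta\|\le C\|t\|_\infty\|Pt\|\le C\|\eta\|_\infty\big(\|PK\eta\|+\|t-K\eta\|\big),
$$

and the last term can be absorbed when $\|\eta\|_\infty$ is small. ∎
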